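# Root-n estimation for partial functional linear models with sparsely observed curves and an arbitrary covariance operator

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the parameter vector of a partial functional linear model when each of $n$ curves is measured with error at $m\ge2$ uniformly distributed times. We assume moment bounds and a linear regression of the scalar covariates on the curve. We put no lower bound or spacing condition on the eigenvalues of the covariance operator. Let the slope, the coefficient functions of that regression and the curves have Sobolev smoothness $s_1,s_2,q\ge0$, with $\min(s_1,s_2)+q>0$. We prove that, up to logarithms, the minimax rate is

$$n^{-1/2}+\prod_{l=1}^2\Big\{(nm)^{-1/4}+(nm^2)^{-(s_l+q)/(4q+1)}\Big\}.$$

For $s_1,s_2\ne1/4$ we find the exact order of $m$ needed for root-$n$ estimation. Two measurements per curve suffice if both indices exceed $1/4$. No bounded number suffices if either is below $1/4$. The upper bounds come from a closed-form spline estimator. The lower bounds hold for Gaussian data with independent Gaussian measurement errors if $q\ge1/4$ or $m$ is bounded, and otherwise use heteroscedastic errors. For fixed $m$, an injective covariance operator and $s_1,s_2>1/4$, we also prove asymptotic normality.

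**Keywords** Functional data analysis · Polynomial spline · Sparse design · Minimax rate · Asymptotic normality

## 1 Introduction

In many longitudinal studies the effect of a few scalar covariates must be assessed after adjusting for a whole trajectory, such as a hormone profile. The trajectory itself is not available. One has only a few noisy readings of it for each subject.

For fully observed curves, functional linear regression is well understood. Hall and Horowitz (2007) studied principal components, Cardot et al. (2003) and Crambes et al. (2009) studied splines, and Cai and Yuan (2012) studied reproducing kernels. Zhang et al. (2007) added scalar covariates, and Shin (2009) obtained root-$n$ inference for their coefficients under conditions on the eigenvalues of the covariance operator. Zhou et al. (2016) used polynomial splines and required only positive eigenvalues. They closed by suggesting that sparsely observed curves be smoothed first and then treated as complete. Kong et al. (2016) justified such a step for dense designs. For sparse designs it leaves part of the confounding in place, as Sect. 4 shows.

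Regression on sparsely observed curves goes back to Yao et al. (2005), and the effect of the sampling frequency was studied by Zhou et al. (2023). The closest work is that of Yan and Yao (2026). They obtained minimax prediction rates for all sampling frequencies, using a ridge estimator built on an unbiased estimate of the covariance operator. They assume a trace-class kernel and bounded kurtosis, and their target is prediction rather than a scalar coefficient. Our problem is also related to the estimation of functionals of inverse problems with an unknown operator (Kallus et al. 2021; Bennett et al. 2023). The normal limit of Bennett et al. requires a source condition and a complexity bound which, for Sobolev balls on an interval, means smoothness above $1/2$.

In this paper we determine how many measurements per curve are needed to retain root-$n$ estimation without eigenvalue conditions. Under the sampling, moment and smoothness conditions (C1)–(C5) below, we obtain the minimax rate up to logarithms for all $m\ge2$. Away from smoothness exactly $1/4$, we locate the root-$n$ boundary with no logarithmic gap. Beyond that boundary, the estimator has the same limit as if the curves were fully observed.

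The number $1/4$ is familiar from quadratic functionals (Bickel and Ritov 1988), and from Robins et al. (2009), where it applies to the *average* smoothness of two nuisance functions. Here, for bounded $m$, it applies to each function separately. The rate also involves two effective sample sizes, $nm$ and $nm^2$.

Our estimator uses one half of the measurements as an instrument for the other half, a classical device for measurement error (Carroll et al. 2006). We leave the resulting Gram matrix unsymmetrized. A benefit of asymmetry in eigenvalue problems was found by Chen et al. (2021). Near the threshold the noise in this matrix is too large for a perturbation argument in operator norm. We use second moments of determinants instead, as Bordenave et al. (2022) did for the spectral radius. The lower bound hides the confounding along a chain of latent variables, in the spirit of the moment matching of Kong and Valiant (2018). We analyse the chain by the information percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

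Section 2 defines the estimator and Sect. 3 states the results. Examples follow in Sect. 4 and open questions in Sect. 5. The proofs are in the Appendix.

## 2 Split-measurement spline estimation

Let the subjects $i=1,\dots,n$ be independent and identically distributed (i.i.d.), with

$$Y_i=\langle X_i,\alpha\rangle+\mathbf Z_i^T\beta+\varepsilon_i.\tag{1}$$

Here $\beta\in\mathbb R^p$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L^2[0,1]$. We observe $Y_i$, $\mathbf Z_i$ and pairs $(T_{ij},W_{ij})$, $j=1,\dots,m$, where $W_{ij}$ is a noisy reading of $X_i(T_{ij})$.

Fix a degree $k\ge0$. Let $S_l$ be the space of splines of degree $k$ on $2^l$ equal subintervals. Let $\Pi_l$ be the orthogonal projection onto $S_l$, with $\Pi_{-1}=0$. Choose an orthonormal basis $B_1,B_2,\dots$ of $L^2[0,1]$ whose first $2^l+k$ elements span $S_l$ for every $l$. Write $l(a)$ for the smallest $l$ with $B_a\in S_l$. For the Sobolev space $H^u$ with $0\le u<k+1$, Jackson's inequality gives

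$$\sum_{l\ge0}4^{lu}\|(\Pi_l-\Pi_{l-1})f\|^2\le C\|f\|_{H^u}^2\tag{2}$$

(DeVore and Lorentz 1993, Chap. 12). We use the first $K=2^J+k$ basis functions and identify a spline with its coefficient vector.

Put $m_1=\lfloor m/2\rfloor$. The two halves of the measurements give two estimates of $\langle X_i,f\rangle$:

$$U_i(f)=\frac1{m_1}\sum_{j\le m_1}W_{ij}f(T_{ij}),\qquad V_i(f)=\frac1{m-m_1}\sum_{j>m_1}W_{ij}f(T_{ij}).$$

Let $U=\{U_i(B_a)\}$ and $V=\{V_i(B_a)\}$ be the corresponding $n\times K$ matrices. Let $Y=(Y_1,\dots,Y_n)^T$ and $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_n)^T$. For a positive penalty $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, define

$$\widehat A=V(U^TV+n\Lambda)^{-1}U^T,\qquad \widehat\beta=\{\mathbf Z^T(I-\widehat A)\mathbf Z\}^{-1}\mathbf Z^T(I-\widehat A)Y.\tag{3}$$

We set $\widehat\beta=0$ if an inverse does not exist. With exact scores and no penalty, (3) is the profile estimator of Zhou et al. (2016). The dimension $K$ may exceed $n$, and $I-\widehat A=(I+V\Lambda^{-1}U^T/n)^{-1}$ needs only an $n\times n$ inverse.

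## 3 Asymptotic properties

We write $|\cdot|$ for the Euclidean norm and $a\lesssim b$ if $a/b$ is bounded. The covariance operator is $\Gamma=E(X\otimes X)$. The conditions below involve a constant $L\ge1$.

(C1) Each subject has a $\sigma$-field $\mathcal S_i$ for which $(X_i,\mathbf Z_i,Y_i)$ and a variable $M_i\ge0$ are measurable. Given $\mathcal S_i$, the pairs $(T_{ij},W_{ij})$ are i.i.d., $T_{ij}$ is uniform on $[0,1]$, and
$$E(W_{ij}\mid T_{ij},\mathcal S_i)=X_i(T_{ij}),\qquad E(W_{ij}^2\mid T_{ij},\mathcal S_i)\le M_i^2.$$

(C2) $E\exp(M_i/L)\le2$.

(C3) $\varepsilon_i$ is independent of $(X_i,\mathbf Z_i)$, with mean zero, variance $\sigma^2>0$ and $E\varepsilon_i^4\le L$.

(C4) $E(Z_{ij}\mid X_i)=\langle X_i,g_j\rangle$ for some $g_j\in L^2[0,1]$, $j=1,\dots,p$. The residual $\eta_i=\mathbf Z_i-E(\mathbf Z_i\mid X_i)$ satisfies $E(|\eta_i|^4\mid X_i)\le L$ and $\Sigma=E\eta_i\eta_i^T\succeq L^{-1}I$.

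(C5) $\|\alpha\|_{H^{s_1}}\le L$, $\max_j\|g_j\|_{H^{s_2}}\le L$ and $E\|X\|_{H^q}^2\le L^2$, where $s_1,s_2,q\ge0$ and $\min(s_1,s_2)+q>0$.

**Remark 1** Condition (C1) contains the usual model $W_{ij}=X_i(T_{ij})+e_{ij}$ with i.i.d. errors, for which $M_i^2=\|X_i\|_\infty^2+\operatorname{Var}e_{ij}$. In that model (C2) holds, with some $L$, for every Gaussian process with bounded paths. Condition (C1) also allows heteroscedastic errors. Conditions (C3) and (C4) are the structural assumptions of Zhou et al. (2016), with a conditional moment bound added. For $q=0$ the curves need no smoothness. The operator $\Gamma$ may be singular, and its eigenfunctions need not be related to the spline basis.

The first result involves no smoothness class. For $f\in L^2[0,1]$ let

$$d_\Lambda(f)^2=\inf_{\theta\in S_J}\big\{E\langle X,f-\theta\rangle^2+\theta^T\Lambda\theta\big\}.$$

**Theorem 1** *Assume (C1)–(C4) and let $\delta\in(0,1)$. There are $\tau_0,n_0,C$, depending only on $\delta,L,p$, with the following property. Let $n\ge n_0$, $m\ge2$ and $\tau\ge\tau_0$, and suppose that*

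$$\min_a\lambda_a\ge\max\Big\{\frac{\tau}{\sqrt{nm}},\frac{\log^3n}{n}\Big\},\qquad\sum_{a=1}^K\lambda_a^{-2}\le\frac{nm^2}{\tau^2}.\tag{4}$$

*Let $d_1\ge d_\Lambda(\alpha)$ and $d_2\ge\max_jd_\Lambda(g_j)$ lie in $[(nm)^{-1/4},1/\log n]$. Then, with probability at least $1-\delta$,*

$$\Big|\widehat\beta-\beta-\frac1n\sum_{i=1}^n\Sigma^{-1}\eta_i\varepsilon_i\Big|\le C\Big\{d_1d_2+\frac1{\sqrt n}\Big(\frac1{\sqrt\tau}+\frac1{\log n}\Big)\Big\}.$$

Condition (4) restricts $\sum\lambda_a^{-2}$ rather than $\sum\lambda_a^{-1}$. This is why the threshold is $1/4$ rather than $1/2$. Now put

$$\gamma_l=\frac{s_l+q}{4q+1},\qquad\rho_l=(nm)^{-1/4}+(nm^2)^{-\gamma_l}\quad(l=1,2),\qquad J_q=\Big\lceil\frac{\log_2(nm^2)}{4q+1}\Big\rceil,$$

and choose

$$\lambda_a=\frac{\tau}{\sqrt{nm}}+\frac{\tau\,w_{l(a)}}{\sqrt{nm^2}}+\frac{\log^3n}n,\qquad w_l=2\sqrt{k+1}\;2^{l/2}\{1+\min(l,J-l)\}.\tag{5}$$

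**Theorem 2** *Assume (C1)–(C5), $k+1>q$ and $\delta\in(0,1)$. Use the penalty (5) with $J_q\le J\le J_0$ and $\tau_0\le\tau\le\log n$. For all $n\ge n_0$ and $m\ge2$, with probability at least $1-\delta$,*

$$|\widehat\beta-\beta|\le C\big(n^{-1/2}+\tau\ell\rho_1\rho_2\big).$$

*Here $\ell=1$ if $J=J_q$ and $s_1,s_2\ne1/4$, and $\ell=\log(nm)$ otherwise. The constants $\tau_0,n_0,C$ depend only on $\delta,L,p,k,s_1,s_2,q$.*

The estimator does not use $s_1$ or $s_2$. With $J=J_0$ and $\tau=\log n$ it does not use $L$ or $q$ either, provided that $q<k+1$.

Let $\mathcal P$ be the class of laws satisfying (C1)–(C5). Define the minimax error

$$R_{n,m}=\inf\Big\{x>0:\ \inf_{\widetilde\beta}\sup_{P\in\mathcal P}P(|\widetilde\beta-\beta|\ge x)\le1/4\Big\},$$

where $\widetilde\beta$ ranges over all estimators.

**Theorem 3** *If $L$ is large enough, depending on $p,s_1,s_2,q$, there is $c>0$ such that for all $n,m\ge2$,*

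$$R_{n,m}\ge c\Big\{n^{-1/2}+\frac{\rho_1\rho_2}{\log^4(e+\sqrt n\,\rho_1\rho_2)}\Big\}.$$

*The bound still holds if $(X,\mathbf Z,Y)$ is required to be Gaussian with $\Gamma$ injective. If $q\ge1/4$, or if $m$ is bounded, one may also require that $W_{ij}=X_i(T_{ij})+e_{ij}$ with independent $N(0,1)$ errors. For bounded $m$, the constant $c$ may then depend on the bound.*

The logarithm is bounded when $\rho_1\rho_2\lesssim n^{-1/2}$, so Theorems 2 and 3 determine the root-$n$ boundary exactly. With $\underline\gamma=\min(\gamma_1,\gamma_2)$, let

$$\gamma^*=\max\Big\{0,\ \frac{1-2(\gamma_1+\gamma_2)}{4(\gamma_1+\gamma_2)},\ \frac{1-4\underline\gamma}{1+8\underline\gamma}\Big\}.\tag{6}$$

**Corollary 1** *Let $s_1,s_2\ne1/4$ and $m=m_n\ge2$, and let $L$ be as in Theorem 3.*

*(i) $R_{n,m}\lesssim n^{-1/2}$ if and only if $m\gtrsim n^{\gamma^*}$. For bounded $m$ this holds if and only if $\min(s_1,s_2)>1/4$, whatever the value of $q$.*

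*(ii) Suppose that $m/n^{\gamma^*}\to\infty$. Take $k+1>q$ and $J=J_q$, and let $\tau\to\infty$ so slowly that $\tau\le\log n$ and $\tau\sqrt n\rho_1\rho_2\to0$. Under (C1)–(C5), for a fixed law of $(X,\mathbf Z,Y)$,*

$$\sqrt n(\widehat\beta-\beta)\xrightarrow{D}N(0,\sigma^2\Sigma^{-1}).$$

**Remark 2** The limit in (ii) is the one obtained by Shin (2009) and Zhou et al. (2016) from complete curves. When $s_1,s_2>1/4$, it is reached however slowly $m$ tends to infinity.

For fixed $m$, the measurement errors enter the limit, and the penalty causes a bias of order $n^{-1/2}$. We remove this bias by Richardson extrapolation. Take $2^J\ge n$, and let $\widehat\beta(\lambda)$ be the estimator (3) with $\lambda_a=\lambda\,2^{l(a)/2}\{1+l(a)\}$. Put

$$\check\beta=2\widehat\beta(n^{-1/2})-\widehat\beta(2n^{-1/2}).$$

**Theorem 4** *Fix $m\ge2$ and a law satisfying (C1)–(C4). Suppose that $\Gamma$ is injective and that $\alpha,g_1,\dots,g_p\in H^u$ for some $u>1/4$. Write $U_i(g)=(U_i(g_1),\dots,U_i(g_p))^T$ and*

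$$\psi_i=\{\mathbf Z_i-U_i(g)\}\{Y_i-\mathbf Z_i^T\beta-V_i(\alpha)\},\qquad\Omega=E\psi_i\psi_i^T.$$

*Then $\Omega\succeq\sigma^2\Sigma$ and*

$$\sqrt n(\check\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\Sigma^{-1}\psi_i+o_p(1)\xrightarrow{D}N(0,\Sigma^{-1}\Omega\Sigma^{-1}).$$

Confidence regions follow by grouping the subjects, as in Ibragimov and Müller (2010).

**Corollary 2** *In the setting of Theorem 4 or Corollary 1(ii), compute the estimator on each of $b$ disjoint groups of $\lfloor n/b\rfloor$ subjects, with $b>p$ fixed. Let $\bar\beta$ and $S$ be the mean and sample covariance matrix of the $b$ estimates. Then*

$$\frac{b(b-p)}{p(b-1)}(\bar\beta-\beta)^TS^{-1}(\bar\beta-\beta)\xrightarrow{D}F_{p,b-p}.$$

**Remark 3** We do not use Lemma 1 of Zhou et al. (2016), which asserts that the eigenvalues of the spline Gram matrix stay away from zero. That matrix has trace $O_p(1)$, so its smallest eigenvalue is $O_p(1/K)$. The penalty in (3) takes the place of such a bound.

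## 4 Examples

The examples in this section are exact calculations.

### 4.1 Smoothing each curve first

Let $X(t)\equiv\xi$, $Z=\xi+\eta$, $Y=\beta Z+\xi+\varepsilon$ and $W_j=\xi+e_j$, where $\xi,\eta,\varepsilon,e_j$ are independent $N(0,1)$. The best reconstruction of $X$ from its readings is $E(\xi\mid W_1,\dots,W_m)$, with error variance $v=1/(m+1)$. Least squares on $Z$ and this reconstruction converges to

$$\beta+\frac{v}{1+v}=\beta+\frac1{m+2}.$$

So this two-step method is inconsistent for fixed $m$, and its bias is $o(n^{-1/2})$ only if $m/\sqrt n\to\infty$. In the same example, (3) has the root-$n$ rate for $m=2$ and the complete-curve limit whenever $m\to\infty$.

### 4.2 The number of measurements needed

Table 1 evaluates (6). Smoothness of $\alpha$ lowers the price of a rough $g$, but only until $s_1$ reaches $1/4$. The roles of $s_1$ and $s_2$ can be exchanged.

**Table 1** Order of $m$ that is necessary and sufficient for root-$n$ estimation over $\mathcal P$

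| $q$ | $s_1$ | $s_2$ | $m$ |
|---|---|---|---|
| any | $>1/4$ | $>1/4$ | $2$ |
| $1$ | $0$ | $0$ | $n^{1/8}$ |
| $1$ | $>1/4$ | $0$ | $n^{1/13}$ |
| $0$ | $1/8$ | $1/8$ | $n^{1/2}$ |
| $0$ | $>1/4$ | $1/8$ | $n^{1/4}$ |

## 5 Conclusion and further research

Under (C1)–(C5), root-$n$ estimation of $\beta$ without eigenvalue conditions survives the passage from complete curves to two noisy readings, provided that both nuisance functions have more than a quarter of a derivative. Below that level, (6) gives the number of readings required.

Several questions remain. We have not determined the power of the logarithm when the rate is slower than $n^{-1/2}$, or the exact boundary when a smoothness index equals $1/4$. For $q<1/4$ and unbounded $m$, Theorem 3 is stated only for a class that allows heteroscedastic errors. For fixed $m$, the limit in Theorem 4 is pointwise in the law, and we do not claim that its variance is the smallest possible.

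## Appendix

We begin with two lemmas. For a random variable $F$ put $\|F\|_2=(EF^2)^{1/2}$. Let $\|\cdot\|_F$ be the Frobenius norm. For $P=\operatorname{diag}(p_a)$ with $p_a\ge0$, put

$$|x|_P^2=\sum_ap_ax_a^2,\qquad\|C\|_P^2=\sum_{a,b}p_ap_bC_{ab}^2.$$

**Lemma 1** *Let $\mathcal E$ be a random square matrix. Suppose that its entries are partitioned into independent centered vectors, each lying in a single row or a single column. Suppose that the covariance matrix of each vector is at most the diagonal matrix with entries $p_ap_b$, where $(a,b)$ runs over its positions.*

*Let $H$ be a fixed invertible matrix with $\|H^{-1}\|_P\le\zeta$, where $\zeta>0$. For fixed vectors $y,z$ put*

$$\Delta=\det(I+H^{-1}\mathcal E),\qquad N=\Delta\cdot z^T\{(H+\mathcal E)^{-1}-H^{-1}\}y.$$

*Then $\Delta=1+\sum_{h\ge1}\Delta_h$ and $N=\sum_{h\ge1}N_h$, where $\Delta_h$ and $N_h$ are homogeneous polynomials of degree $h$ in $\mathcal E$, and*

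$$\|\Delta_h\|_2\le\zeta^h,\qquad\|N_h\|_2\le2(2\zeta)^{h-1}|H^{-T}z|_P\,|H^{-1}y|_P.$$

*Proof* For any matrix $C$, let $\Delta_h(C)$ be the part of degree $h$ of $\det(I+C\mathcal E)$. We first show that

$$\|\Delta_h(C)\|_2\le\|C\|_P^h.\tag{7}$$

Changing one of the independent vectors changes $C\mathcal E$ by a rank-one matrix with a fixed left or right factor. Hence the determinant, and so $\Delta_h(C)$, is affine in each vector.

If $v$ is centered and independent of $(F_0,F_1)$, then
$$E(F_0+F_1^Tv)^2=EF_0^2+E\{F_1^T\operatorname{Cov}(v)F_1\},$$
which is increasing in $\operatorname{Cov}(v)$. Replacing the vectors one at a time, we may therefore assume that $\mathcal E=P^{1/2}\Xi P^{1/2}$, where $\Xi$ has i.i.d. $N(0,1)$ entries.

Let $\bar C=P^{1/2}CP^{1/2}$. The Cauchy–Binet formula gives

$$\Delta_h(C)=\sum_{|S|=|T|=h}\det(\bar C_{S,T})\det(\Xi_{T,S}).$$

Distinct minors of $\Xi$ are orthogonal, and each has second moment $h!$. Moreover, $\sum\det(\bar C_{S,T})^2$ is the $h$th elementary symmetric function of the eigenvalues of $\bar C\bar C^T$. It is thus at most $\|\bar C\|_F^{2h}/h!$. This proves (7), and with it the bound on $\Delta_h$.

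Now put $C=H^{-1}$, $y'=Cy$ and $z'=C^Tz$. We have $(H+\mathcal E)^{-1}-C=-C\mathcal E(I+C\mathcal E)^{-1}C$. By the matrix determinant lemma,

$$\det\{I+(C-ty'z'^T)\mathcal E\}=\Delta+tN.$$

So $N$ is a polynomial, and $2tN_h=\Delta_h(C-ty'z'^T)-\Delta_h(C+ty'z'^T)$. By (7),

$$\|N_h\|_2\le t^{-1}(\zeta+t|y'|_P|z'|_P)^h.$$

Take $t=\zeta/(|y'|_P|z'|_P)$, or let $t\to\infty$ if the denominator vanishes. □

We next consider the quantities that complete curves would give. Let $B=\{\langle X_i,B_a\rangle\}$ have rows $x_i^T$. By (C1), $|x_i|\le\|X_i\|\le M_i$. Put $\lambda_0=\min_a\lambda_a$ and

$$R=(B^TB+n\Lambda)^{-1},\quad A=BRB^T,\quad G=I-A,\quad\theta_y=RB^Ty,\quad r_y=Gy.$$

Note that $0\preceq A\preceq I$ and $0\preceq R\preceq(n\Lambda)^{-1}$. Write $\Phi_f=(\langle X_i,f\rangle)_{i\le n}$. Then $Y-\mathbf Z\beta=\Phi_\alpha+\varepsilon$, and the $j$th column of $\mathbf Z$ is $\Phi_{g_j}+\eta^{(j)}$, where $\eta^{(j)}=(\eta_{ij})_{i\le n}$.

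In Lemma 2 and the proof of Theorem 1, the constants in $O_p$ depend only on $L$, $p$ and the probability level.

**Lemma 2** *Assume (C1)–(C4), $d_1\ge d_\Lambda(\alpha)$ and $d_2\ge\max_jd_\Lambda(g_j)$. Let $(f,e,d)$ be either $(\alpha,\varepsilon,d_1)$ or $(g_j,\eta^{(j)},d_2)$, and put $y=\Phi_f+e$. Then:*

*(i) $\Phi_f^TG\Phi_f=O_p(nd^2)$, and both $\operatorname{tr}A$ and $e^TAe$ are $O_p(\lambda_0^{-1})$.*

*(ii) $|\theta_y|^2=O_p\{d^2/\lambda_0+1/(n\lambda_0^2)\}$.*

*(iii) $\sum_iM_i^2e_i^2=O_p(n)$ and $\sum_iM_i^2(r_y-e)_i^2=O_p\{(nd^2+\lambda_0^{-1})\log^2n\}$.*

*(iv) $(\Phi_{g_j}+\eta^{(j)})^TG(\Phi_\alpha+\varepsilon)=\varepsilon^T\eta^{(j)}+\Phi_{g_j}^TG\Phi_\alpha+O_p\{\sqrt n(d_1+d_2)+\lambda_0^{-1/2}\}$.*

*(v) $n^{-1}\mathbf Z^TG\mathbf Z=\Sigma+O_p\{n^{-1/2}+d_2+d_2^2+(n\lambda_0)^{-1}\}$.*

*Proof* For every vector $v$,

$$v^TGv=\min_\theta\{|v-B\theta|^2+n\theta^T\Lambda\theta\}=|Gv|^2+n\theta_v^T\Lambda\theta_v.\tag{8}$$

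Inserting a deterministic $\theta$ gives $E\Phi_f^TG\Phi_f\le nd^2$. Also $\operatorname{tr}A\le\sum_i|x_i|^2/(n\lambda_0)$. Given the curves, the $e_i$ are independent and centered, with variances at most $\sqrt L$. So the conditional mean of $e^TAe$ is at most $\sqrt L\operatorname{tr}A$. This proves (i).

By (8), $n\lambda_0|\theta_{\Phi_f}|^2\le\Phi_f^TG\Phi_f$. The conditional mean of $|\theta_e|^2$ is at most

$$\sqrt L\sum_i|Rx_i|^2\le\sqrt L\,(n\lambda_0)^{-2}\sum_i|x_i|^2.\tag{9}$$

This gives (ii).

The first part of (iii) follows from the Cauchy–Schwarz inequality. For the second, use $r_y-e=G\Phi_f-Ae$, part (i), and $\max_iM_i=O_p(\log n)$.

The remainder in (iv) is $\Phi_{g_j}^TG\varepsilon+\Phi_\alpha^TG\eta^{(j)}-\varepsilon^TA\eta^{(j)}$. Condition on the curves in the first two terms, and on the curves and $\mathbf Z$ in the third. The terms are then centered. Their variances are at most $\sqrt L$ times $|G\Phi_{g_j}|^2$, $|G\Phi_\alpha|^2$ and $|A\eta^{(j)}|^2$, respectively. Now apply (i).

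Finally, (v) follows from $n^{-1}\sum_i\eta_i\eta_i^T=\Sigma+O_p(n^{-1/2})$, part (i) and the Cauchy–Schwarz inequality. □

**Proof of Theorem 1** Condition on $\mathcal S=(\mathcal S_1,\dots,\mathcal S_n)$. The $2n$ rows of $\widetilde U=U-B$ and $\widetilde V=V-B$ are then independent and centered. By (C1), orthonormality and $m_1\ge m/3$, the $i$th row of each matrix has covariance at most $\nu_iI$, where $\nu_i=3M_i^2/m$. Put

$$H=\begin{pmatrix}n\Lambda&-B^T\\B&I\end{pmatrix},\qquad\mathcal E=\begin{pmatrix}0&-\widetilde U^T\\\widetilde V&0\end{pmatrix},\qquad\text{so that}\quad H^{-1}=\begin{pmatrix}R&RB^T\\-BR&G\end{pmatrix}.$$

We have $\det(H+\mathcal E)=\det(U^TV+n\Lambda)$. The lower right block of $(H+\mathcal E)^{-1}$ is $\widehat G=I-\widehat A$.

For any $\kappa>0$, Lemma 1 applies with $p_a=\kappa$ for $a\le K$ and $p_{K+i}=\nu_i/\kappa$. Since $G$ is symmetric and $\sum_{i'}G_{ii'}^2\le1$,

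$$\|H^{-1}\|_P^2\le\zeta^2:=\kappa^2\|R\|_F^2+2\sum_i\nu_i|Rx_i|^2+\kappa^{-2}\sum_i\nu_i^2.\tag{10}$$

For $y\in\mathbb R^n$ we have $H^{-1}(0,y)=(\theta_y,r_y)$ and $H^{-T}(0,y)=(-\theta_y,r_y)$. Both vectors have squared $P$-norm

$$Q(y)=\kappa|\theta_y|^2+\kappa^{-1}\sum_i\nu_ir_{y,i}^2.\tag{11}$$

Take $\kappa=\sqrt{\tau n}/m$. By (4) and (C2),

$$\|R\|_F^2\le\frac{m^2}{n\tau^2},\qquad\sum_i\nu_i|Rx_i|^2\le\frac{3\sum_iM_i^4}{mn^2\lambda_0^2}=O_p(\tau^{-2}),\qquad\sum_i\nu_i^2=O_p\Big(\frac n{m^2}\Big).$$

Thus $\zeta^2=O_p(1/\tau)$. For $y$ and $d$ as in Lemma 2, parts (ii) and (iii) and condition (4) give

$$|\theta_y|^2=O_p(d^2\sqrt{nm}/\tau+m/\tau^2),\qquad\sum_i\nu_ir_{y,i}^2=O_p(n/m).$$

Therefore

$$Q(y)/n=O_p\{\tau^{-1/2}(d^2m^{-1/2}+n^{-1/2})\}.\tag{12}$$

Apply Lemma 1 to the vectors $(0,y)$ and $(0,z)$. When $\zeta\le1/4$ it yields

$$P(|\Delta-1|>1/2\mid\mathcal S)\le16\zeta^2,\qquad E(N^2\mid\mathcal S)\le16\,Q(y)Q(z).$$

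Choose $\tau_0$ so large that the event $\{\zeta\le1/4,\ \Delta\ge1/2\}$ has probability at least $1-\delta/2$. We work on this event. There $\widehat G$ exists and $|z^T(\widehat G-G)y|\le2|N|$.

Take $y=Y-\mathbf Z\beta$ and let $z$ be a column of $\mathbf Z$. Since $d_1^2,d_2^2\ge(nm)^{-1/2}$,

$$(d_1^2m^{-1/2}+n^{-1/2})(d_2^2m^{-1/2}+n^{-1/2})\le3d_1^2d_2^2+n^{-1}.$$

So (12) gives $n^{-1}z^T(\widehat G-G)y=O_p\{\tau^{-1/2}(d_1d_2+n^{-1/2})\}$. By Lemma 2(i) and the Cauchy–Schwarz inequality, $\Phi_{g_j}^TG\Phi_\alpha=O_p(nd_1d_2)$. With Lemma 2(iv) we obtain

$$\frac1n\mathbf Z^T\widehat G(Y-\mathbf Z\beta)=\frac1n\sum_i\eta_i\varepsilon_i+O_p\Big\{d_1d_2+\frac1{\sqrt n}\Big(\frac1{\sqrt\tau}+\frac1{\log n}\Big)\Big\}.$$

The same argument for two columns of $\mathbf Z$, together with Lemma 2(v), gives $n^{-1}\mathbf Z^T\widehat G\mathbf Z=\Sigma+O_p(1/\log n)$. The theorem follows, because $\widehat\beta-\beta=(\mathbf Z^T\widehat G\mathbf Z)^{-1}\mathbf Z^T\widehat G(Y-\mathbf Z\beta)$ and $\sum_i\eta_i\varepsilon_i=O_p(\sqrt n)$. □

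**Proof of Theorem 2** At most $(k+1)2^l$ basis functions have level $l$, and $\sum_{l\le J}\{1+\min(l,J-l)\}^{-2}\le4$. Hence (5) satisfies (4).

Let $(f,s,\rho)$ be $(\alpha,s_1,\rho_1)$ or $(g_j,s_2,\rho_2)$. Put $u=\min(s,1/2)$ and $\theta=\Pi_{J_q}f$. By (2),

$$E\langle X,f-\theta\rangle^2=E\langle X-\Pi_{J_q}X,f-\theta\rangle^2\lesssim2^{-2J_q(u+q)}\lesssim\rho^2.$$

For $u>1/4$ the last step uses $(u+q)/(4q+1)>1/4$. Again by (2),

$$\theta^T\Lambda\theta\lesssim\frac\tau{\sqrt{nm}}+\frac{\log^3n}n+\frac\tau{\sqrt{nm^2}}\max_{l\le J_q}w_l4^{-lu}.$$

The maximum is at most a constant times $\ell\,2^{J_q(1/2-2u)_+}$. To see this, bound $\min(l,J-l)$ by $l$ if $u>1/4$, by $J-l$ if $u<1/4$ and $J=J_q$, and by $J\lesssim\log(nm)$ otherwise. For $u\le1/4$,

$$(nm^2)^{-1/2}2^{J_q(1/2-2u)}\lesssim(nm^2)^{-2(u+q)/(4q+1)}.$$

We may therefore take $d_l^2=C(\tau\ell\rho_l^2+n^{-1}\log^3n)$ for $l=1,2$.

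Since $\min(s_1,s_2)+q>0$, we have $\rho_l\le2(nm)^{-c}$ for some $c>0$. Thus $d_l\le1/\log n$ for large $n$, and

$$d_1d_2\lesssim\tau\ell\rho_1\rho_2+o(n^{-1/2}),\tag{13}$$

both uniformly in $m$. Theorem 1 completes the proof. □

**Proof of Theorem 3** The bound $cn^{-1/2}$ is the usual one for the Gaussian linear model with $\alpha=g_j=0$. For the other term we may take $p=1$, since independent $N(0,1)$ covariates with zero coefficients can be appended. Put

$$K_*=(nm^2)^{1/(4q+1)},\qquad r=\lceil\log_2(2+n\rho_1^2\rho_2^2)\rceil,$$
$$a_0=(nm)^{-1/4},\qquad a_1=K_*^{-(s_1+q)},\qquad a_2=K_*^{-(s_2+q)}.$$

Then $\rho_1\rho_2=a_0^2+a_1a_2+a_0a_2+a_0a_1$ and $a_0^2\le n^{-1/2}$. It suffices to bound $R_{n,m}$ below by a constant times $r^{-4}$ times each of the last three products. We call these Cases 1, 2 and 3. The constants $c_1,c_2\in(0,1)$ below are chosen small, in that order.

*Step 1: the curves.* Divide $[0,1]$ into $\bar K=r\lceil K_*/r\rceil$ equal cells, grouped into $r$ blocks of equal size. Since $r\lesssim\log n\lesssim K_*$, we have $K_*\le\bar K\lesssim K_*$. Fix a nonzero smooth function $\varphi$, supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. Given signs $\omega_1,\dots,\omega_{\bar K}$, put

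$$u_l(t)=\sum_{b\in\text{block }l}\omega_b\,\varphi(\bar Kt-b+1),\qquad l=1,\dots,r.$$

These functions are orthogonal to each other and to the constants, and $\|u_l\|^2=\|\varphi\|^2/r$. For every $s\ge0$,

$$\Big\|\sum_lv_lu_l\Big\|_{H^s}\lesssim K_*^s\max_l|v_l|.\tag{14}$$

This follows by differentiation for integer $s$ and by interpolation otherwise.

Let $\xi_0,\dots,\xi_r$ be i.i.d. $N(0,1)$ with average $\bar\xi$. Put $D=c_1r^{-1/2}K_*^{-q}$ and

$$X(t)=X^0+D\sum_{l=1}^r(\xi_l-\xi_{l-1})u_l(t).$$

Here $X^0$ does not depend on $t$ and is a linear combination of the differences $\xi_l-\xi_{l-1}$, specified below. Thus $X$ generates the same $\sigma$-field as these differences, and $\bar\xi$ is independent of $X$.

Both $\xi_0-\bar\xi$ and $\xi_r-\bar\xi$ are combinations of the differences with coefficients in $[-1,1]$. By (14), there are $f_0,f_r$ in the span of the $u_l$ such that

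$$\langle X,f_0\rangle=\xi_0-\bar\xi,\qquad\langle X,f_r\rangle=\xi_r-\bar\xi,\qquad\|f_0\|_{H^s}+\|f_r\|_{H^s}\lesssim c_1^{-1}r^{3/2}K_*^{s+q}.\tag{15}$$

*Step 2: the two hypotheses.* For a sign $\vartheta$ and independent standard normal variables $N_1,N_2$, put

$$S=\vartheta\delta_1\xi_0+N_1,\qquad S'=\delta_2\xi_r+N_2.$$

The residuals of $S$ and $S'$ given $X$ are $\vartheta\delta_1\bar\xi+N_1$ and $\delta_2\bar\xi+N_2$. All variables are jointly Gaussian. So either assignment of $S,S'$ to $Y,Z$ satisfies (1) with an independent error, and

$$\beta=\frac{\vartheta\delta_1\delta_2}{r+1+\delta_Z^2},\qquad\langle X,\alpha\rangle=E(Y\mid X)-\beta E(Z\mid X).$$

Here $\delta_Z=\delta_2$ if $Z=S'$, and $\delta_Z=\delta_1$ if $Z=S$. With $c_3=c_2r^{-3/2}$, we make the following choices.

| Case | $(\delta_1,\delta_2)$ | $(Y,Z)$ | $X^0$ | $\alpha$ | $g$ |
|---|---|---|---|---|---|
| 1 | $c_3(a_1,a_2)$ | $(S,S')$ | $0$ | $\vartheta\delta_1f_0-\beta\delta_2f_r$ | $\delta_2f_r$ |
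| 2 | $c_3(a_0,a_2)$ | $(S,S')$ | $\delta_1(\xi_0-\bar\xi)-\lvert\beta\rvert\delta_2(\xi_r-\bar\xi)$ | $\vartheta$ | $\delta_2f_r$ |
| 3 | $c_3(a_0,a_1)$ | $(S',S)$ | $\delta_1(\xi_0-\bar\xi)$ | $\delta_2f_r-\lvert\beta\rvert$ | $\vartheta$ |

In every case $X^0=\sum_{l=0}^rb_l\xi_l$, where $|b_l|\le2\delta_1$ and $b_l$ depends on neither $\vartheta$ nor $\omega$.

Fix $\iota\in\{0,1\}$. Let $\phi_{ij}$ be independent uniform signs and $e_{ij}$ independent $N(0,1)$ variables. When $T_{ij}$ lies in block $l$, set

$$W_{ij}=X_i^0+D\{(1+\iota\phi_{ij})\xi_{il}-(1-\iota\phi_{ij})\xi_{i,l-1}\}u_l(T_{ij})+e_{ij}.\tag{16}$$

For $\iota=0$ this is $X_i(T_{ij})+e_{ij}$.

For both values of $\iota$, (C1) holds with $\mathcal S_i$ generated by $\xi_{i0},\dots,\xi_{ir},S_i,S_i'$ and with

$$M_i=1+(4\delta_1+2D)\max_l|\xi_{il}|\le1+6\Big(r^{-1}\sum_l\xi_{il}^2\Big)^{1/2}.$$

So (C2) holds for large $L$. The variables $\varepsilon$ and $\eta$ are Gaussian with variances in $[1,2]$, which gives (C3) and (C4). Condition (C5) follows from (14) and (15) for small $c_1,c_2$.

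Now draw $\vartheta$ and the $\omega_b$ independently and uniformly, once for the whole sample. We show that the mutual information between $\vartheta$ and the data is at most $1/32$.

*Step 3: reduction to percolation.* Reveal all $T_{ij}$, $\phi_{ij}$ and $|\xi_{il}|$. Write $e_{ij}$ as a sum of independent normal variables, two with variance $1/3$ and $r+1$ with variance $1/\{3(r+1)\}$. Attach the first two to the two terms of (16) that contain $u_l$. Attach the others to the terms $b_l\xi_{il}$ of $X_i^0$. Reveal each noisy term separately. These steps can only increase the information.

Consider the graph whose vertices are a source with spin $\vartheta$, a sink with spin $+1$, the cells with spins $\omega_b$, and the sites $(i,l)$ with spins $\operatorname{sign}\xi_{il}$. After rescaling, each observation has the form $\mu\chi+N(0,1)$, where $\mu$ is known and $\chi$ is the product of the spins at the ends of an edge. Every edge has exactly one site $(i,l)$ as an endpoint, and $\mu^2\le a\,\xi_{il}^2$ with $a$ as follows.

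- $S_i$ joins the source to $(i,0)$, with $a=\delta_1^2$.
- $S_i'$ joins $(i,r)$ to the sink, with $a=\delta_2^2$.
- A measurement of subject $i$ in block $l$ joins its cell to $(i,l-1)$ and to $(i,l)$, with $a=12D^2$. If $\iota=1$, one of these two edges has $\mu=0$.
- In Cases 2 and 3, each site has $m$ further edges to the sink, with $a=24r\delta_1^2$.

We use the following strong data processing inequality (Ahlswede and Gács 1976). If $\chi'$ is obtained from a sign $\chi$ by an independent flip of probability $(1-\varrho)/2$, then $I(\vartheta;\chi')\le\varrho^2I(\vartheta;\chi)$ for every joint law of $(\vartheta,\chi)$.

For $O=\mu\chi+N(0,1)$, the variable $|O|$ is independent of $(\vartheta,\chi)$. Given $|O|$, the sign of $O$ is such a flip, with $|\varrho|=\tanh|\mu O|$. Also

$$E\tanh^2(\mu O)\le\min\{1,\mu^2(1+\mu^2)\}\le\pi:=\min(1,2\mu^2).$$

Apply this conditionally on all other observations. It shows that the information about $\vartheta$ does not decrease if $O$ is replaced by an observation that reveals $\chi$ with probability $\pi$ and is blank otherwise.

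Make this replacement edge by edge, and call an edge open if it reveals $\chi$. If no open path joins the source to the sink, flipping every spin in the source's open component leaves the observations unchanged. Hence

$$I(\vartheta;\text{data})\le(\log2)\,P(\text{an open path joins the source to the sink}).\tag{17}$$

This comparison is the argument of Polyanskiy and Wu (2020).

*Step 4: counting paths.* A self-avoiding path goes from the source to a site $(i,0)$, makes $h\ge0$ steps of the form site–cell–site, and then goes to the sink. It uses two edges at each of its sites. The $\xi_{il}$ at distinct sites are independent, so averaging over them gives a factor $E\xi^4=3$ per site. Different steps use different cells, and hence different measurements.

A step changes the index $l$ by at most one. If it uses two distinct measurements, it can be chosen in at most $3nm^2$ ways, and the two times fall in the same cell with probability $1/\bar K$. If it uses one measurement twice, it can be chosen in at most $2m$ ways, and it can be open only if $\iota=0$. The total weight of a step is therefore at most

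$$3(24D^2)^2\{3nm^2/\bar K+2(1-\iota)m\}\lesssim c_1^4\{1+(1-\iota)mK_*^{-4q}\}.$$

For $\iota=1$ this is at most $1/2$ when $c_1$ is small. The same holds for $\iota=0$ if $m$ is bounded. It also holds for $\iota=0$ if $q\ge1/4$, since then $K_*^{4q}\ge m$.

The first edge and the first site have total weight at most $6n\delta_1^2$. A path that ends through some $S_i'$ needs $h\ge r$ steps. Summing over $h$, the probability in (17) is at most

$$6n\delta_1^2\big\{4\delta_2^22^{-r}+96\,mr\delta_1^2\,\mathbf 1(\text{Case 2 or 3})\big\}\le600c_2^4.$$

For small $c_2$ the information is thus at most $1/32$. By Pinsker's inequality, the laws of the data given $\vartheta=1$ and $\vartheta=-1$ are within $1/4$ in total variation. Every test of $\vartheta$ then errs with probability at least $3/8$. Since $\vartheta$ is the sign of $\beta$,

$$R_{n,m}\ge|\beta|\ge\frac{\delta_1\delta_2}{r+2},$$

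which is the required bound in each case.

Finally, we make $\Gamma$ injective. Add $\epsilon X^*$ to $X$, where $X^*$ is an independent smooth Gaussian process with injective covariance operator. Keep $\alpha,g,\beta,\eta,\varepsilon$ and the measurement errors as before. Given the latent variables, this shifts a nondegenerate Gaussian vector of observations by $O(\epsilon)$. So the law of the sample converges in total variation as $\epsilon\to0$. For $L$ large enough, (C1)–(C5) continue to hold when $\epsilon$ is small. □

**Proof of Corollary 1** The function $x/\log^4(e+x)$ tends to infinity with $x$. By Theorems 2 and 3, $R_{n,m}\lesssim n^{-1/2}$ is therefore equivalent to $\sqrt n\rho_1\rho_2\lesssim1$. Up to constant factors,

$$\sqrt n\rho_1\rho_2=m^{-1/2}+n^{1/2-\gamma_1-\gamma_2}m^{-2(\gamma_1+\gamma_2)}+n^{1/4-\underline\gamma}\,m^{-1/4-2\underline\gamma}.$$

This is bounded exactly when $m\gtrsim n^{\gamma^*}$. Since $\gamma_l>1/4$ is equivalent to $s_l>1/4$, part (i) follows.

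If $m/n^{\gamma^*}\to\infty$, the last display tends to zero, so the required choice of $\tau$ exists. Part (ii) follows from Theorem 1, (13) and the central limit theorem. □

**Proof of Theorem 4** We may assume that $u<1$. Let $\lambda=cn^{-1/2}$ with $c\in\{1,2\}$. Identify $L^2[0,1]$ with $\ell^2$ through the basis. Let $D$ be the diagonal operator with entries $D_a=2^{l(a)/2}\{1+l(a)\}$. Then $D\succeq I$ and $\sum_aD_a^{-2}<\infty$.

By (2), for $f=\alpha$ and $f=g_j$ we have $D^{1/2}f\in\ell^2$ and $\|f-\Pi_Jf\|^2=o(n^{-1/2})$. Thus Lemma 2 applies with $d_1,d_2\lesssim n^{-1/4}$ and $\lambda_0\ge n^{-1/2}$.

*Step 1: consequences of injectivity.* Put $\bar x_i=D^{-1/2}\Pi_JX_i$ and

$$\Gamma_n=\frac1n\sum_i\bar x_i\otimes\bar x_i,\qquad\Gamma_n'=\frac1n\sum_i(1+M_i^2)\,\bar x_i\otimes\bar x_i,\qquad C_n=\lambda(\Gamma_n+\lambda)^{-1}.$$

By the strong law of large numbers, $\Gamma_n$ and $\Gamma_n'$ converge almost surely in trace norm. The limit $\bar\Gamma=D^{-1/2}\Gamma D^{-1/2}$ of $\Gamma_n$ is injective, so it has dense range.

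The operators $C_n$ are contractions, and $\|C_n\bar\Gamma v\|\le(\lambda+\|\Gamma_n-\bar\Gamma\|)\|v\|$. Hence $C_n\to0$ strongly, almost surely. Since $R=(n\lambda)^{-1}D^{-1/2}C_nD^{-1/2}$ on $S_J$, dominated convergence gives

$$n\|R\|_F^2\le\sum_aD_a^{-2}\|C_nB_a\|^2\to0,\qquad\sum_i(1+M_i^2)|Rx_i|^2\le\operatorname{tr}(C_n\Gamma_n'C_n)\to0.\tag{18}$$

For $y$ as in Lemma 2, write $y=B\Pi_Jf+\Phi_{f-\Pi_Jf}+e$. The middle term has squared norm $o_p(\sqrt n)$. The first term contributes $D^{-1/2}(I-C_n)\Pi_JD^{1/2}f$ to $\theta_y$, and this converges to $f$. The other two terms contribute $o_p(1)$, by (8), (9) and (18). With Lemma 2(iii),

$$\|\theta_y-f\|=o_p(1),\qquad\sum_i\nu_i(r_y-e)_i^2=o_p(n),\qquad\sum_i\nu_ir_{y,i}^2=O_p(n).\tag{19}$$

From now on, $y=Y-\mathbf Z\beta$ and $z$ is the $j$th column of $\mathbf Z$. On $S_J$ we have $B^TGB=n\lambda D^{1/2}(I-C_n)D^{1/2}$. The truncation errors contribute $o_p(\sqrt n)$ to $\Phi_{g_j}^TG\Phi_\alpha$, by the Cauchy–Schwarz inequality. So Lemma 2(iv) gives

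$$z^TGy=\sum_i\eta_{ij}\varepsilon_i+c\sqrt n\,\langle D^{1/2}g_j,D^{1/2}\alpha\rangle+o_p(\sqrt n).\tag{20}$$

*Step 2: a second-order expansion.* In (10) and (11) take $\kappa=\sqrt{\tau_nn}$. By (18), we can let $\tau_n\to\infty$ so slowly that $\tau_n\le\log n$ and $\zeta^2=O_p(1/\tau_n)$. By (19), $Q(y)$ and $Q(z)$ are $O_p(\sqrt{\tau_nn})$. Lemma 1 gives

$$\Delta=1+o_p(1),\qquad\Delta_1=o_p(1),\qquad\sum_{h\ge3}N_h=O_p(\zeta^2\sqrt{\tau_nn})=o_p(\sqrt n).$$

Applied to two columns of $\mathbf Z$, it also gives $\mathbf Z^T(\widehat G-G)\mathbf Z=O_p(\sqrt{\tau_nn})$. Hence $n^{-1}\mathbf Z^T\widehat G\mathbf Z\to\Sigma$ in probability.

Let $F_1$ and $F_2$ be the terms of degree one and two in the power series of $z^T\widehat Gy$ in $\mathcal E$. Then $N_1=F_1$ and $N_2=F_2+\Delta_1F_1$. Block multiplication gives

$$F_1=-r_y^T\widetilde U\theta_z-r_z^T\widetilde V\theta_y,$$

$$F_2=\theta_z^T\widetilde U^T\widetilde V\theta_y-\theta_z^T\widetilde U^TA\widetilde V\theta_y-r_z^T\widetilde VR\widetilde U^Tr_y+r_z^T\widetilde VRB^T\widetilde V\theta_y+\theta_z^T\widetilde U^TBR\widetilde U^Tr_y.$$

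We claim that the last four terms of $F_2$ are $o_p(\sqrt n)$. All moments below are conditional on $\mathcal S$.

The second term has second moment at most $|\theta_y|^2|\theta_z|^2\max_i\nu_i^2\operatorname{tr}A=O_p(\sqrt n\log^4n)$.

The third term has second moment at most $\|R\|_F^2\sum_i\nu_ir_{y,i}^2\sum_i\nu_ir_{z,i}^2$, which is $o_p(n)$ by (18) and (19).

Let $\tilde v_i^T$ be the rows of $\widetilde V$. The fourth term equals $\sum_{i,i'}r_{z,i}(\tilde v_i^TRx_{i'})(\tilde v_{i'}^T\theta_y)$. The $L^1$ norm of its diagonal part and the $L^2$ norm of its off-diagonal part are both at most

$$\sqrt2\,|\theta_y|\Big(\sum_i\nu_ir_{z,i}^2\Big)^{1/2}\Big(\sum_i\nu_i|Rx_i|^2\Big)^{1/2}=o_p(\sqrt n).$$

The fifth term is handled in the same way, which proves the claim.

*Step 3: the limit.* Put $\widetilde U_i(f)=U_i(f)-\langle X_i,f\rangle$, and define $\widetilde V_i(f)$ likewise. Given $\mathcal S$, these variables are independent and centered, with variances at most $\nu_i\|f\|^2$.

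In $F_1$ and the first term of $F_2$, replace $(\theta_y,\theta_z,r_y,r_z)$ by $(\alpha,g_j,\varepsilon,\eta^{(j)})$. By (19), the error has conditional second moment $o_p(n)$. In particular, $F_1$ and $F_2$ are $O_p(\sqrt n)$, and

$$z^T(\widehat G-G)y=N/\Delta=F_1+F_2+o_p(\sqrt n).$$

Adding (20), we find

$$z^T\widehat Gy=\sum_i\{\eta_{ij}-\widetilde U_i(g_j)\}\{\varepsilon_i-\widetilde V_i(\alpha)\}+c\sqrt n\,\langle D^{1/2}g_j,D^{1/2}\alpha\rangle+o_p(\sqrt n).$$

The summand is the $j$th coordinate of $\psi_i$. The bias is linear in $c$, so it cancels in $\check\beta$.

The $\psi_i$ are i.i.d., and they have finite variance by conditional independence and (C2)–(C4). Since $E(\psi_i\mid\mathcal S_i)=\eta_i\varepsilon_i$, they are centered and $\Omega\succeq\sigma^2\Sigma$. The central limit theorem completes the proof. □

**Proof of Corollary 2** After centering and scaling, the $b$ estimates converge jointly to independent copies of a nonsingular centered normal vector. The result follows from the continuous mapping theorem and the distribution of Hotelling's statistic. □

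## References

Abbe E, Boix-Adserà E (2020) An information-percolation bound for spin synchronization on general graphs. Ann Appl Probab 30:1066–1090

Ahlswede R, Gács P (1976) Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann Probab 4:925–939

Bennett A, Kallus N, Mao X, Newey W, Syrgkanis V, Uehara M (2023) Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793

Bickel PJ, Ritov Y (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā A 50:381–393

Bordenave C, Chafaï D, García-Zelada D (2022) Convergence of the spectral radius of a random matrix through its characteristic polynomial. Probab Theory Relat Fields 182:1163–1181

Cai TT, Yuan M (2012) Minimax and adaptive prediction for functional linear regression. J Am Stat Assoc 107:1201–1216

Cardot H, Ferraty F, Sarda P (2003) Spline estimators for the functional linear model. Stat Sin 13:571–591

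Carroll RJ, Ruppert D, Stefanski LA, Crainiceanu CM (2006) Measurement error in nonlinear models, 2nd edn. Chapman and Hall/CRC, Boca Raton

Chen Y, Cheng C, Fan J (2021) Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. Ann Stat 49:435–458

Crambes C, Kneip A, Sarda P (2009) Smoothing splines estimators for functional linear regression. Ann Stat 37:35–72

DeVore RA, Lorentz GG (1993) Constructive approximation. Springer, Berlin

Hall P, Horowitz JL (2007) Methodology and convergence rates for functional linear regression. Ann Stat 35:70–91

Ibragimov R, Müller UK (2010) t-statistic based correlation and heterogeneity robust inference. J Bus Econ Stat 28:453–468

Kallus N, Mao X, Uehara M, Zhang Z (2021) Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029

Kong D, Xue K, Yao F, Zhang HH (2016) Partially functional linear regression in high dimensions. Biometrika 103:147–159

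Kong W, Valiant G (2018) Estimating learnability in the sublinear data regime. Adv Neural Inf Process Syst 31

Polyanskiy Y, Wu Y (2020) Application of the information-percolation method to reconstruction problems on graphs. Math Stat Learn 2:1–24

Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A (2009) Semiparametric minimax rates. Electron J Stat 3:1305–1321

Shin H (2009) Partial functional linear regression. J Stat Plan Inference 139:3405–3418

Yan S, Yao F (2026) Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468

Yao F, Müller HG, Wang JL (2005) Functional linear regression analysis for longitudinal data. Ann Stat 33:2873–2903

Zhang D, Lin X, Sowers M (2007) Two-stage functional mixed models for evaluating the effect of longitudinal covariate profiles on a scalar outcome. Biometrics 63:351–362

Zhou H, Yao F, Zhang H (2023) Functional linear regression for discretely observed data: from ideal to reality. Biometrika 110:381–393

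Zhou J, Chen Z, Peng Q (2016) Polynomial spline estimation for partial functional linear regression models. Comput Stat 31:1107–1129
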